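# Exponentially Hard Denoising without a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an exponential statistical–computational gap in Bayesian denoising requires a phase transition, and show that it does not. We construct priors on $\{\pm1\}^d$ whose Bayes risk converges to an explicit real-analytic function of the signal-to-noise ratio. Their posterior covariance has operator norm $O(\log d)$ with high probability at every noise level. Yet circuits of size $2^{cd}$ barely improve on coordinatewise denoising. The result is unconditional, and the priors can be made efficiently samplable if exponentially hard one-way permutations exist. We also prove that the logarithm cannot be lowered. For any prior on the ball of radius $\sqrt d$, a high-probability covariance bound of $c\log d$ yields asymptotically Bayes-optimal circuits of size $\exp(d^{0.91})$.

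## 1 Introduction

Statistical physics has been very successful at locating the hard regimes of high-dimensional inference. In the solved mean-field models, the minimum mean squared error (MMSE) drops abruptly at some signal-to-noise ratio (SNR), while the known algorithms stay on the old branch. Reaching the new branch appears to take exponential time. When the MMSE varies continuously, message passing typically attains it (Zdeborová and Krzakala, 2016; Ricci-Tersenghi et al., 2019). The score of a diffusion model is an affine function of a Bayes denoiser, so the same criterion is used to predict when diffusion samplers work (Ghio et al., 2024). Generative models, however, are applied to priors far outside the mean-field class. This raises the question:

> *For a general prior, does an exponential gap require a phase transition? If not, what does it require?*

The exponential scale is the relevant one. Many independent small hard problems with staggered thresholds give a continuous curve, but they can be solved one at a time at cost $e^{o(d)}$.

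We answer the first question with a prior made of short error-correcting codes of all rates. The low-rate blocks become readable first. Together they determine a key, which determines a sign mask on the high-rate blocks. The Bayes estimator does not notice the mask, because it knows the key before the masked codes become useful. A small circuit can read the key but cannot compute the mask.

For the second question we use the *susceptibility*, the top eigenvalue of the posterior covariance. In our construction it is $O(\log d)$. We show that when it is below a small multiple of $\log d$, the reverse diffusion is close in total variation to a process whose drift is a polynomial of degree $d^{0.9}$ in its own noise. That process can be inverted step by step, which gives a denoiser.

**Contributions.** We prove that exponential gaps occur under a real-analytic limiting MMSE curve (Theorem 1). We give versions for efficiently samplable priors and for polynomial estimators of linear degree (Proposition 1). We then prove a converse for arbitrary bounded priors, assuming only a covariance bound at typical observations (Theorem 2). Together these show that the least susceptibility compatible with an exponential gap is $\Theta(\log d)$.

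## 2 Preliminaries

We first review earlier work and then fix notation.

**Phase transitions and hard phases.** Yu and Zadik (2026) prove for general estimation problems that instability of the MMSE forces stable algorithms to fail. Our first question concerns the opposite implication, from hardness to a transition. Tsirkas et al. (2026) relate low-degree MMSE bounds to the Franz–Parisi potential. A single capacity-achieving code has a discontinuous MMSE curve (Peleg et al., 2007), and our analytic curve is an average of such curves. Holmgren and Wein (2021) used codes to separate polynomials from efficient algorithms, and our low-degree statement uses the same idea.

**Hardness and approximation of scores.** Cryptographic lower bounds are known for score estimation (Song, 2024) and for posterior sampling with diffusion priors (Gupta et al., 2024). Montanari and Vu (2025) derive failures of diffusion sampling from denoising gaps. To our knowledge, no earlier example combines exponential hardness, a constant gap per coordinate, and the absence of a transition.

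On the positive side, X. Huang et al. (2024) sample in quasi-polynomial time given gradient access to the target and scores that are Lipschitz *everywhere*. B. Huang et al. (2024) derive weak Poincaré inequalities from high-probability covariance bounds. Theorem 2 needs neither a density oracle nor a bound at atypical points. Its proof uses three known ideas:

- the covariance controls the derivative of the map from Brownian motion to the sample (Mikulincer and Shenfeld, 2024);
- higher-order smoothness gives polynomial approximations of scores (Gatmiry et al., 2024);
- Girsanov's theorem converts drift error into total variation (Chen et al., 2023).

**The observation process.** Let $X\sim\mu$ on $\mathbb R^d$ and $y_t=tX+B_t$, where $B$ is an independent Brownian motion. Thus $t$ is the SNR. The posterior given $y_t=y$ is

$$\mu_{t,y}(\mathrm dx)\propto \exp\big(\langle y,x\rangle-t|x|^2/2\big)\,\mu(\mathrm dx).$$

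Write $m_t(y)$ for its mean, $A_t(y)=\nabla m_t(y)$ for its covariance, and $K_t(y)=\nabla^2m_t(y)$ for its third central moment. Without an argument, these are evaluated at $y_t$. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

For compactly supported $\mu$, there is a Brownian motion $W$ in the filtration of $y$, called the innovation, such that

$$\mathrm dy_t=m_t\,\mathrm dt+\mathrm dW_t,\qquad \mathrm dm_t=A_t\,\mathrm dW_t,\qquad \mathrm dA_t=K_t[\mathrm dW_t]-A_t^2\,\mathrm dt \tag{1}$$

(Eldan, 2013; El Alaoui and Montanari, 2022). Up to rescaling and a change of time, the first equation is the reverse diffusion.

Put $\mathrm{mmse}_\mu(t)=d^{-1}\mathbb E\operatorname{tr}A_t$. With information measured in bits, $d^{-1}I(X;y_t)$ is concave and has derivative $\mathrm{mmse}_\mu(t)/(2\ln2)$ (Guo et al., 2005). For one uniform sign, the MMSE and the mutual information are

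$$\psi(t)=1-\mathbb E\tanh(t+\sqrt t\,Z),\qquad \mathrm{cap}(t)=\frac1{2\ln 2}\int_0^t\psi(u)\,\mathrm du,\qquad Z\sim\mathcal N(0,1).$$

Both are real-analytic on $(0,\infty)$, and $\mathrm{cap}(t)$ increases from $0$ to $1$.

**Denoisers.** A denoiser of size $S$ is a Boolean circuit with at most $S$ gates, counting inputs and outputs. It reads binary digits of $y_t$ and returns a fixed-point vector $f(y_t)$. It may depend on $\mu$ and $t$. Its risk is

$$d^{-1}\mathbb E|f(y_t)-X|^2=\mathrm{mmse}_\mu(t)+d^{-1}\mathbb E|f(y_t)-m_t|^2 .$$

A sequence of priors has an *exponential gap at $t$* if, for some $c>0$ and all large $d$, every denoiser of size $2^{cd}$ has risk at least $\mathrm{mmse}_\mu(t)+c$. All statements below are for sufficiently large $d$.

## 3 The Masked Code and the Polynomial Filter

This section gives the two constructions and explains why they meet at $\log d$.

### 3.1 A prior that carries its own key

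Fix $\varepsilon\in(0,1)$ and $\kappa>0$. Define positive constants by

$$\beta=2^{\varepsilon/2}-1,\qquad t_*+\sqrt{t_*}=\beta,\qquad R_*=1-\log_2(1+e^{-t_*/2}),\qquad \gamma=\tfrac12\min(R_*,\varepsilon).$$

Split the coordinates into $J=\lfloor d/b\rfloor$ blocks of length $b=\lceil(\kappa+4)\gamma^{-1}\log_2d\rceil$. Block $j$ carries a binary linear code $\mathcal C_j$ of dimension $k_j=\lceil bj/J\rceil$. We identify a binary word with its support and, when it is used as a signal, with its sign vector.

Blocks with $j\le\gamma J$ are *key* blocks, and blocks with $j\ge\varepsilon J$ are *payload* blocks. The key blocks hold $\ell\ge\gamma^2d/3$ message bits in total. A *mask* is any function $M:\{0,1\}^\ell\to\{\pm1\}^d$ that equals $+1$ outside the payload.

> **Algorithm 1: sampling the masked prior $\mu^M$**
>
> 1. Form $X^\circ$ from an independent uniform codeword in each block. Use independent uniform signs for leftover coordinates.
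> 2. Let $U\in\{0,1\}^\ell$ be the message bits of the key blocks.
> 3. Return the coordinatewise product $X=M(U)\odot X^\circ$.

Let $\mu^\circ$ be the law of $X^\circ$. Its Bayes denoiser can be computed in polynomial time by enumerating each block.

**Lemma 1.** *The codes can be chosen so that*

$$\alpha:=\sum_{j\ \mathrm{key}}\ \sum_{c\in\mathcal C_j\setminus0}e^{-t_*|c|/2}+\sum_{j\ \mathrm{payload}}\ \sum_{\substack{S\subseteq[b]\\|S|\le2}}\ \sum_{c\in\mathcal C_j^\perp\setminus 0}\beta^{|c\oplus S|}\le d^{-\kappa-2},$$

*and $\mathrm{mmse}_{\mu^\circ}(t)\to(1-\mathrm{cap}(t))\psi(t)$ for every $t>0$.*

We fix such codes. The next lemma says that no mask noticeably changes the Bayes risk or creates a large susceptibility.

**Lemma 2.** *For every mask $M$ and every $t\ge0$, the prior $\mu^M$ satisfies*

$$\mathbb P(\|A_t\|>b+1)\le d^{-\kappa},\qquad |\mathrm{mmse}_{\mu^M}(t)-\mathrm{mmse}_{\mu^\circ}(t)|\le d^{-\kappa}.$$

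### 3.2 Why a logarithm: intuition

The mask can be computed only if the whole key is read correctly. Making every block correct at a constant SNR requires blocks of length about $\log d$. A block that is close to its own decoding threshold then contributes a covariance of that order.

Conversely, suppose that $\|A_t\|\le L$ up to time $T$. By (1), a perturbation of the innovation grows by a factor of about $e^{LT}$ at most. If $LT$ is a small multiple of $\log d$, this factor is a small power of $d$. The posterior mean is then too smooth a function of the innovation to encode a hard function of $\Omega(d)$ bits.

### 3.3 Denoising through the innovation

Fix $T>0$ and set $N=d^8$, $h=T/N$, $t_k=kh$ and $D=\lceil d^{0.9}\rceil$. For independent standard Gaussian vectors $w=(w_0,\dots,w_{N-1})$ in $\mathbb R^d$, define

$$z_0=0,\qquad F_k(w)=m_{t_k}(z_k),\qquad z_{k+1}=z_k+hF_k(w)+\sqrt h\,w_k. \tag{2}$$

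Let $P_k$ be the Hermite expansion of $F_k$ truncated at degree $D$. Like $F_k$, it depends only on $w_{<k}$. The coefficients of the $P_k$ are built into the circuit.

> **Algorithm 2: the polynomial filter**
>
> 1. Given $y_T$, draw $(y_{t_k})_{k\le N}$ as a Brownian bridge from $0$ to $y_T$.
> 2. For $k=0,\dots,N-1$, set $w_k=\big(y_{t_{k+1}}-y_{t_k}-hP_k(w_{<k})\big)/\sqrt h$ and clip its coordinates to $[-d,d]$.
> 3. Average $P_k(w_{<k})$ over the set $\mathcal I$ of the last $\lceil Nd^{-0.1}\rceil$ indices $k<N$.
> 4. Return the projection of this average onto the ball of radius $\sqrt d$.

The vectors recovered in step 2 are not exactly Gaussian, while $P_k$ is accurate only on average over Gaussian inputs. Controlling this feedback is the main difficulty in the analysis.

## 4 Analyses and Examples

### 4.1 An exponential gap under an analytic curve

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\kappa>0$ there are constants $c,C>0$ and priors $\mu_d$ on $\{\pm1\}^d$ such that, for every $t>0$:*

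1. *$\mathrm{mmse}_{\mu_d}(t)\to(1-\mathrm{cap}(t))\,\psi(t)$;*
2. *$\mathbb P(\|A_t\|>C\ln d)\le d^{-\kappa}$;*
3. *every denoiser of size $2^{cd}$ has risk at least $(1-\varepsilon)\psi(t)-o(1)$.*

There is therefore an exponential gap whenever $\mathrm{cap}(t)>\varepsilon$. The limiting mutual information per coordinate is $\mathrm{cap}(t)-\mathrm{cap}(t)^2/2$, so there is no transition of any order. The coordinatewise rule $\tanh(y_t)$ has risk $\psi(t)$ for every prior on the cube, so part 3 is nearly tight.

**Proposition 1.** *Theorem 1 has the following two variants, in which $\mu_d$ is sampled by a polynomial-size circuit.*

1. *Suppose that, for some $c'>0$, there are permutations of $\{0,1\}^n$ computed by polynomial-size circuits that no circuit of size $2^{c'n}$ inverts with probability above $2^{-c'n}$, for all large $n$. Then all three conclusions hold.*
2. *Unconditionally, the conclusions hold with polynomial estimators of degree at most $cd$ in place of circuits.*

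*Example: diffusion scores.* The score of $X+B_t/t$ at $x$ is $t(m_t(tx)-x)$, with Jacobian $t^2A_t(tx)-tI$. Fix $t$ with $\mathrm{cap}(t)>\varepsilon$. For the priors of Theorem 1, this Jacobian has norm $O(\log d)$ outside a set of probability $d^{-\kappa}$. Nevertheless, every circuit of size $2^{cd/2}$ has mean squared score error $\Omega(d)$.

### 4.2 Subexponential denoisers below the logarithm

We now consider an arbitrary prior under two assumptions.

- **[A1]** The prior is supported on $\{|x|\le\sqrt d\}$.
- **[A2]** $\mathbb P(\|A_t\|>L)\le d^{-\kappa_0}$ for every $t\in[0,2T]$, where $L=c_0T^{-1}\ln d$.

Here $T>0$ is fixed, $\kappa_0=3000$, and $c_0>0$ is a small absolute constant. We have not optimized any exponent.

**Theorem 2.** *Under [A1] and [A2], there is a denoiser of size $\exp(d^{0.91})$ whose risk at SNR $T$ is at most $\mathrm{mmse}_\mu(T)+O(d^{-0.03})$.*

Two lemmas drive the proof. The first bounds the *total* squared drift error, without dividing by $d$.

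**Lemma 3.** *Under [A1] and [A2], $\ \sum_{k<N}h\,\mathbb E|F_k(w)-P_k(w)|^2\le d^{-0.79}$.*

The second compares the posterior means at two typical points, although [A2] says nothing about the segment between them.

**Lemma 4.** *Under [A1] and [A2], for each $t\le T$ there is a set $G_t$ with $\mathbb P(y_t\notin G_t)\le2d^{-90}$ and the following property. If $y,y'\in G_t$, $|y-y'|\le d^{-0.35}$ and $|m_t(y)-m_t(y')|\le3$, then*

$$|m_t(y)-m_t(y')|\le20L\big(|y-y'|+d^{-1/2}\big).$$

Combining Theorem 2 with Theorem 1 at $\kappa=\kappa_0$ gives the threshold.

**Corollary 3.** *If priors satisfying [A1] have an exponential gap at $T$, then for every large $d$ there is a $t\le2T$ with*

$$\mathbb P\big(\|A_t\|>c_0T^{-1}\ln d\big)>d^{-\kappa_0}.$$

*This becomes false if $\ln d$ is replaced by any function that is $\omega(\ln d)$.*

**Conclusion.** For general priors, even an analytic MMSE curve does not exclude an exponential gap. Such a gap does force the susceptibility to reach order $\log d$, and it forces nothing larger. Our hard priors are engineered, so they do not contradict the predictions for mean-field models. The denoiser of Theorem 2 is non-uniform and only subexponential. Its optimal size and the sharp constant in the threshold remain open.

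## References

- M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM J. Comput.*, 1984.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
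- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- J. Holmgren and A. Wein. Counterexamples to the low-degree conjecture. *ITCS*, 2021.
- B. Huang, S. Mohanty, A. Rajaraman and D. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.
- X. Huang, D. Zou, H. Dong, Y.-A. Ma and T. Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. *COLT*, 2024.
- D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Relat. Fields*, 2024.
- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- M. Peleg, A. Sanderovich and S. Shamai. On extrinsic information of good binary codes operating over Gaussian channels. *Eur. Trans. Telecommun.*, 2007.
- F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová. Typology of phase transitions in Bayesian inference problems. *Phys. Rev. E*, 2019.
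- M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.
- K. Tsirkas, L. Wang and I. Zadik. The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070, 2026.
- A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
- X. Yu and I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.
- L. Zdeborová and F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Adv. Phys.*, 2016.

## Appendix A. Proof Sketch and Notation

For Theorem 1 we compare $\mu^M$ with two other priors. Its Bayes risk matches that of $\mu^\circ$. To a small circuit it looks like $\nu$, the prior obtained from $\mu^\circ$ by replacing the payload with independent uniform signs.

For Theorem 2 we replace $F_k$ by $P_k$ in (2). Step 2 of Algorithm 2 inverts the resulting process exactly. A stopping argument then shows that this process is close in law to the true observation path.

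In the proofs under [A1] and [A2], the constants $C$ and $O(\cdot)$ may depend on $T$. The symbol $\Lambda$ denotes any quantity bounded by $C(Le^{LT})^{a}$ for an absolute constant $a$. It occurs finitely often and $e^{LT}=d^{c_0}$. We can therefore fix $c_0$ so that every occurrence is at most $d^{0.005}$.

## Appendix B. Main Proofs

### B.1 Proof of Theorem 1

Parts 1 and 2 hold for every mask by Lemmas 1 and 2.

Call a mask *$a$-secure* if circuits of size $2^{a\ell}$ distinguish $(U,M(U))$ from $(U,M')$ with advantage at most $2^{-a\ell}$. Here $M'$ has independent uniform signs on the payload and equals $+1$ elsewhere.

**A secure mask exists.** Choose all values of $M$ independently with the law of $M'$. The acceptance probability of a fixed circuit is then an average of $2^\ell$ independent bits. By Hoeffding's inequality, it deviates from its mean by more than $2^{-\ell/4}$ with probability at most $2\exp(-2\cdot2^{\ell/2})$. There are $\exp(O(d\,2^{\ell/4}))$ circuits of size $2^{\ell/4}$. Hence a $\frac14$-secure mask exists.

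**Security implies part 3.** Let $M$ be $a$-secure and let $f$ have size $S$. Clip the outputs of $f$ to $[-1,1]$, which can only lower its risk. Fix a payload coordinate $i$, and consider the test

$$\mathbf 1\{(f_i(tX+B_t)-X_i)^2>\lambda\},\qquad \lambda\sim\mathrm{Unif}[0,4].$$

Condition on $\lambda$, on $B_t$, and on the non-key part of $X^\circ$. Each coordinate of $X$ is then a signed parity of key and mask bits. Each coordinate of $y_t$ takes one of two values, whose digits can be hardwired. The test is thus a circuit of size $O(S+d^2)$ in the key and the mask.

Take $c=a\gamma^2/6$ and $S\le2^{cd}$. Security applies to each conditioned test. After averaging, the mean squared errors of $f_i$ under $\mu^M$ and under $\nu$ differ by at most $4\cdot2^{-a\ell}$.

Under $\nu$, the sign $X_i$ is uniform and independent of all other coordinates, so this error is at least $\psi(t)$. The payload contains a $1-\varepsilon-o(1)$ fraction of the coordinates. This proves part 3. ∎

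### B.2 Proof of Proposition 1

**Part 1.** We use the generator of Blum and Micali (1984) and Yao (1982), with the hard-core bit of Goldreich and Levin (1989). Let $\pi$ be a permutation as in the statement, let $q=\mathrm{poly}(n)$, and let $x,r$ be uniform in $\{0,1\}^n$. Their theorem says that, for some $c''>0$, the string

$$\big(\pi^{q}(x),\ r,\ \langle x,r\rangle,\ \langle\pi(x),r\rangle,\ \dots,\ \langle\pi^{q-1}(x),r\rangle\big)$$

cannot be distinguished from uniform with advantage $2^{-c''n}$ by circuits of size $2^{c''n}$. Inner products are taken modulo 2.

Take $n=\lfloor\ell/2\rfloor$ and let $q$ be the payload length. Set $U=(\pi^q(x),r)$, with one extra uniform bit if $\ell$ is odd, and use the inner products as the mask. Since $\pi$ is a permutation, $U$ is uniform and determines the mask. The mask is $a$-secure for some $a>0$, and the pair $(U,M(U))$ is efficiently samplable. Now apply B.1.

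**Part 2.** Let the payload mask be $(-1)^{Hu}$ for a uniformly random binary matrix $H$. Write $x^S=\prod_{i\in S}x_i$. If $S$ misses the payload, then $\mathbb EX^S$ is the same under $\mu^M$ and $\nu$.

Suppose that $S$ meets the payload, in the set $S'$. Then $\mathbb E_\nu X^S=0$. Averaging over $U$ shows that $\mathbb E_{\mu^M}X^S=0$ as well, unless $H^\top\mathbf 1_{S'}$ equals the linear functional of $U$ given by the key part of $S$. This event has probability $2^{-\ell}$.

For small $c$, there are fewer than $2^\ell$ sets of size at most $2cd$. So for some $H$, all moments up to order $2cd$ agree. Every estimator of degree at most $cd$ then has the same risk under the two priors, and the bound for $\nu$ applies. ∎

### B.3 Proof of Theorem 2

Using the same $w$ as in (2), define

$$\hat z_0=0,\qquad \hat z_{k+1}=\hat z_k+hP_k(w)+\sqrt h\,w_k .$$

**Step 1: the Euler path is typical.** The drifts are bounded, so Girsanov's theorem applies. Since $m_t$ is a martingale with $|m_t|^2\le d$,

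$$\mathrm{KL}\big((y_{t_k})_k\,\|\,(z_k)_k\big)\le\frac12\sum_{k<N}\int_{t_k}^{t_{k+1}}\mathbb E|m_u-m_{t_k}|^2\,\mathrm du\le\frac{hd}2 .$$

The two laws are therefore $O(d^{-3.5})$ apart in total variation.

Call a path $v$ *good at $k$* if $v_k\in G_{t_k}$ and, when $k\ge1$,

$$|m_{t_k}(v_k)-m_{t_{k-1}}(v_{k-1})|\le1.$$

By Lemmas 4 and 6 and a union bound, $(y_{t_k})_k$ is good at every index with probability $1-O(d^{-80})$. Hence $z$ is good at every index with probability $1-O(d^{-3.5})$.

**Step 2: comparison up to a stopping time.** Let $\tau$ be the first $k<N$ at which $z$ is not good, or $\hat z$ is not good, or

$$\sum_{j\le k}h|F_j-P_j|^2>d^{-0.76}.$$

Put $\tau=N$ if there is no such $k$. The event $\{k<\tau\}$ is determined by $w_{<k}$. On this event, Cauchy–Schwarz gives

$$|\hat z_k-z_k|\le\sum_{j<k}h|P_j-F_j|\le\sqrt T\,d^{-0.38}.$$

Let $\Delta_k=|m_{t_k}(\hat z_k)-F_k|$. We claim that $\Delta_k\le d^{-0.37}$ for $k<\tau$. Indeed, $\Delta_0=0$. For the induction step, goodness of both paths gives $\Delta_k\le\Delta_{k-1}+2\le3$. Lemma 4 then improves this to

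$$\Delta_k\le20L\big(\sqrt T\,d^{-0.38}+d^{-1/2}\big)\le d^{-0.37}.$$

Consequently, for every $w$,

$$\sum_{k<\tau}h\,|P_k-m_{t_k}(\hat z_k)|^2\le2d^{-0.76}+2Td^{-0.74}. \tag{3}$$

**Step 3: stopping is rare.** Let $\tilde z$ be driven by the same noise, with drift $P_k$ for $k<\tau$ and drift $m_{t_k}(\tilde z_k)$ for $k\ge\tau$. Then $\tilde z_k=\hat z_k$ for $k\le\tau$.

The path $\tilde z_{\le k}$ determines $w_{<k}$, so its next increment is conditionally Gaussian with covariance $hI$. By the chain rule, $\mathrm{KL}(\tilde z\,\|\,z)$ is half the expectation of the left side of (3). Thus the laws of $\tilde z$ and $z$ are $O(d^{-0.37})$ apart in total variation.

If $\tau<N$, one of three events occurs:

- $z$ fails to be good, which has probability $O(d^{-3.5})$;
- $\tilde z$ fails to be good, which has probability $O(d^{-0.37})$;
- the error sum exceeds $d^{-0.76}$, which has probability at most $d^{-0.03}$ by Lemma 3 and Markov's inequality.

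On $\{\tau=N\}$ we have $\hat z=\tilde z$. Therefore

$$\mathbb P(\tau<N)=O(d^{-0.03}),\qquad \mathrm{TV}\big(\hat z,\,(y_{t_k})_k\big)=O(d^{-0.03}). \tag{4}$$

**Step 4: the risk.** For a path $v$, let $\Psi(v)$ be the result of steps 2 and 3 of Algorithm 2. If $|w|_\infty\le d$, then step 2 applied to $\hat z$ recovers $w$ exactly. If also $\tau=N$, then (3) and $h|\mathcal I|\ge Td^{-0.1}$ show that $v=\hat z$ satisfies

$$\Big|\Psi(v)-\frac1{|\mathcal I|}\sum_{k\in\mathcal I}m_{t_k}(v_k)\Big|\le1 .$$

Step 1 of the algorithm produces a path with the true law. By (4), this path satisfies the same inequality with probability $1-O(d^{-0.03})$. Lemma 6 gives $\mathbb E|m_{t_k}-m_T|^2=O(L^2d^{0.9})$ for $k\in\mathcal I$. Projection does not increase the distance to $m_T$, and it bounds the squared distance by $4d$. The output $f$ therefore obeys

$$\mathbb E|f-m_T|^2\le2+O(L^2d^{0.9})+4d\cdot O(d^{-0.03})=O(d^{0.97}).$$

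**Step 5: the size.** Each $P_k$ has at most $(dN+1)^D=e^{O(D\ln d)}$ Hermite coefficients, each of norm at most $\sqrt d$. On $[-d,d]^{dN}$, its values and its Lipschitz constant are $e^{O(D\ln d)}$. A rounding error is thus amplified by at most $e^{O(ND\ln d)}$ over the whole algorithm, so $\mathrm{poly}(d)$ digits suffice. Truncating the input coordinates at $\pm d^2$ has an exponentially small effect on the risk.

The centered bridge is independent of $(X,y_T)$. By Markov's inequality, we can hardwire a value of it that has polynomial norm and increases the excess risk by at most a constant factor. The resulting circuit has size $e^{O(D\ln d)}\le\exp(d^{0.91})$. ∎

## Appendix C. Important Lemmas

### C.1 Proof of Lemma 1

Choose each $\mathcal C_j$ uniformly among subspaces of dimension $k_j$. A fixed nonzero word lies in $\mathcal C_j$ with probability at most $2^{k_j-b}$, and in $\mathcal C_j^\perp$ with probability at most $2^{-k_j}$. The expected contributions to $\alpha$ of a key block and of a payload block are therefore at most

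$$2^{k_j-b}(1+e^{-t_*/2})^b\le2\cdot2^{-\gamma b}\qquad\text{and}\qquad b^2\,2^{-k_j}(1+\beta)^b\le b^2\,2^{-\gamma b},$$

respectively. Since $2^{-\gamma b}\le d^{-\kappa-4}$, the bound on $\alpha$ holds with probability $1-o(1)$.

Let $I_j(t)$ be the mutual information of block $j$. By symmetry, its conditional entropy may be computed as if the all-plus word were sent. The coordinates $y_i$ of the observation are then independent $\mathcal N(t,t)$ variables. Jensen's inequality over the code gives

$$k_j-\mathbb EI_j(t)=\mathbb E\log_2\Big(1+\sum_{c\in\mathcal C_j\setminus0}\prod_{i\in c}e^{-2y_i}\Big)\le\mathbb E\log_2\big(1+2^{k_j-\iota}\big),$$

where $\iota=\sum_{i\le b}\big(1-\log_2(1+e^{-2y_i})\big)$. This sum has mean $b\,\mathrm{cap}(t)$ and variance $O_t(b)$. Hence

$$\mathbb EI_j(t)\ge\min\big(k_j,b\,\mathrm{cap}(t)\big)-O_t(\sqrt b).$$

The minimum is also an upper bound on $I_j(t)$ for every code. So the deficit

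$$\delta_d(t)=d^{-1}\sum_j\big[\min(k_j,b\,\mathrm{cap}(t))-I_j(t)\big]$$

lies in $[0,1]$, and $\mathbb E\int_0^\infty e^{-t}\delta_d(t)\,\mathrm dt\to0$.

Choose codes that satisfy the bound on $\alpha$ and for which this integral is at most twice its mean. The functions $\delta_d$ are uniformly Lipschitz, so $\delta_d(t)\to0$ for every $t$. The mutual information per coordinate of $\mu^\circ$ therefore tends to

$$\int_0^1\min(R,\mathrm{cap}(t))\,\mathrm dR=\mathrm{cap}(t)-\tfrac12\mathrm{cap}(t)^2 .$$

When concave functions converge to a differentiable limit, so do their derivatives. Differentiating gives the stated MMSE. ∎

### C.2 Proof of Lemma 2

Couple the observations of $\mu^M$ and $\mu^\circ$ by $y=M(U)\odot y^\circ$. This is valid because Gaussian noise is invariant under sign changes. Let $A$ and $A^\circ$ be the two posterior covariances.

We will find block-diagonal matrices $\bar A$ and $\bar A^\circ$, with entries in $[-1,1]$ and equal traces, such that

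$$\mathbb E\max_{i,i'}|A_{ii'}-\bar A_{ii'}|\le C\alpha,\qquad \mathbb E\max_{i,i'}|A^\circ_{ii'}-\bar A^\circ_{ii'}|\le C\alpha, \tag{5}$$

with $C$ absolute. This suffices. Since $\|\bar A\|\le b$, Markov's inequality gives $\mathbb P(\|A\|>b+1)\le Cd\alpha$. The two MMSEs differ by at most $2C\alpha$.

**Case $t\ge t_*$.** Maximum likelihood decoding of the key blocks prefers a given wrong codeword at Hamming distance $|c|$ with probability at most $e^{-t|c|/2}$. It therefore recovers $U$ with probability at least $1-\alpha$. If $p(u\mid y)$ is the posterior of the key, then

$$\mathbb E[1-p(U\mid y)]=\mathbb E\Big[1-\sum_up(u\mid y)^2\Big]\le2\,\mathbb E\big[1-\max_up(u\mid y)\big]\le2\alpha .$$

Conditioning also on the true key changes the posterior by $1-p(U\mid y)$ in total variation. The same argument applies to $\mu^\circ$. So (5) holds for

$$\bar A=\mathrm{Cov}(X\mid y,U),\qquad \bar A^\circ=\mathrm{Cov}(X^\circ\mid y^\circ,U).$$

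These matrices are block-diagonal, and they are conjugate by $\mathrm{diag}(M(U))$.

**Case $t\le t_*$.** Under $\nu$, the posterior of the payload is the product measure with means $\theta_i=\tanh y_i$. Under $\mu^M$, given the key $u$, payload block $j$ is uniform on a coset of $\mathcal C_j$. Its density with respect to uniform signs is $\sum_{c\in\mathcal C_j^\perp}M(u)^cx^c$.

Let $S$ be a subset of this block with $|S|\le2$. Integrating $x^S$ times that density against the product measure gives

$$\theta^S+\sum_{c\in\mathcal C_j^\perp\setminus0}M(u)^c\,\theta^{c\oplus S}.$$

For every $u$ and every such $S$, including the empty set, the second term has absolute value at most

$$\eta_j=\sum_{|S'|\le2}\ \sum_{c\in\mathcal C_j^\perp\setminus0}|\theta^{c\oplus S'}|.$$

Put $\eta=\sum_j\eta_j$, summed over the payload blocks. The $|\theta_i|$ are independent and identically distributed, whatever the signal is, and have mean at most $t+\sqrt t\le\beta$. Hence $\mathbb E\eta\le\alpha$.

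Consider any posterior moment of order at most two under $\mu^M$. Bayes' formula writes it as a ratio. The numerator and the denominator are obtained by multiplying the block integrals above and averaging over the $\nu$-posterior of the other coordinates. The numerator is within $e^\eta-1$ of the corresponding moment under $\nu$, and the denominator is within $e^\eta-1$ of $1$.

The two moments therefore differ by at most $C\eta$ when $\eta\le1/4$. For larger $\eta$ this bound is trivial. The same holds for $\mu^\circ$.

Take $\bar A=\bar A^\circ$ to be the posterior covariance under $\nu$. It is the same at $y$ and at $y^\circ$, since its payload part is $\mathrm{diag}(1-\theta_i^2)$. This proves (5). ∎

### C.3 Proof of Lemma 3

**Bounds along the Euler path.** Couple (2) with (1) by $w_k=(W_{t_{k+1}}-W_{t_k})/\sqrt h$. Let $E$ be the event that

$$\max_k\|A_{t_k}\|\le L,\qquad \sum_k\int_{t_k}^{t_{k+1}}|m_u-m_{t_k}|\,\mathrm du\le d^{-3},\qquad \max_k\sup_{u\in[t_k,t_{k+1}]}|y_u-y_{t_k}|\le d^{-2}.$$

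By Lemma 6, the middle sum has $\kappa_0$-th moment norm $O(Ld^{-3.5})$. Together with [A2] and Gaussian tail bounds, this gives $\mathbb P(E^c)\le d^{-90}$.

Let $r_k=|z_k-y_{t_k}|$. On $E$, as long as $r_k\le d^{-1/2}$, Lemma 5 gives

$$r_{k+1}\le(1+8Lh)\,r_k+\int_{t_k}^{t_{k+1}}|m_u-m_{t_k}|\,\mathrm du .$$

By induction, $r_k\le e^{8LT}d^{-3}\le d^{-2}$. Write $\rho_k=\|K_{t_k}(z_k)\|_F$. On $E$, Lemma 5 now gives $\|A_{t_k}(z_k)\|\le8L$, and $\rho_k\le\|K_u\|_F+C$ for all $u\in[t_k,t_{k+1}]$. Off $E$ we use $\rho_k\le8d^{3/2}$. By Lemma 6,

$$\sum_{k<N}h\,\mathbb E\rho_k^2\le\Lambda d. \tag{6}$$

**Derivatives near the typical set.** Let

$$\Omega=\{w:\|A_{t_k}(z_k(w))\|\le8L\text{ for all }k<N\},\qquad\text{so that}\quad\mathbb P(w\notin\Omega)\le d^{-90}.$$

Suppose that $w\in\Omega$ and $|w'-w|\le d^{-3}$. The same induction gives

$$|z_k(w')-z_k(w)|\le e^{64LT}\sqrt T\,d^{-3}\le d^{-1/2}.$$

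Hence $\|A_{t_k}(z_k)\|\le64L$ throughout the $d^{-3}$-neighborhood of $\Omega$. On that neighborhood, differentiating (2) once gives $\|\nabla z_k\|\le\sqrt T e^{64LT}$. Differentiating twice gives

$$\nabla^2F_k=A_{t_k}(z_k)\nabla^2z_k+K_{t_k}(z_k)[\nabla z_k,\nabla z_k],\qquad \nabla^2z_{k+1}=\nabla^2z_k+h\nabla^2F_k .$$

The term containing $K_{t_k}$ has Frobenius norm at most $\rho_k\|\nabla z_k\|^2$. The discrete Grönwall inequality yields

$$\|\nabla F_k\|_F\le\Lambda\sqrt d,\qquad \|\nabla^2F_k\|_F\le\Lambda\Big(\rho_k+\sum_{j<k}h\rho_j\Big). \tag{7}$$

**Cutoff.** The vector $w$ has dimension $d^9$. Take the indicator of the $\frac12d^{-3}$-neighborhood of $\Omega$, and convolve it with a product of smooth one-dimensional densities supported on $[-\frac14d^{-7.5},\frac14d^{-7.5}]$. The resulting function $\chi$ takes values in $[0,1]$, equals $1$ near $\Omega$, and is supported where (7) holds. It satisfies $|\nabla\chi|\le Cd^{12}$ and $\|\nabla^2\chi\|_F\le Cd^{24}$.

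Thus $\|\nabla^2(\chi F_k)\|_F\le d^{25}$ everywhere. Using this bound off $\Omega$, and (6) and (7) on $\Omega$, we get

$$\sum_kh\,\mathbb E\|\nabla^2(\chi F_k)\|_F^2\le\Lambda d+Td^{50}d^{-90}.$$

**Truncation.** If a function $Q$ has Hermite components $Q_n$, then

$$\mathbb E\|\nabla^2Q\|_F^2=\sum_nn(n-1)\,\mathbb E|Q_n|^2.$$

Its components above degree $D$ therefore have total squared norm at most $D^{-2}\mathbb E\|\nabla^2Q\|_F^2$. Apply this to $Q=\chi F_k$, and note that $\mathbb E|F_k-\chi F_k|^2\le d^{-89}$. Since $P_k$ is the best degree-$D$ approximation of $F_k$,

$$\sum_kh\,\mathbb E|F_k-P_k|^2\le\Lambda d/D^2+2Td^{-89}\le d^{-0.79}.\qquad∎$$

### C.4 Proof of Lemma 4

Let $s=d^{-0.7}$ and $\xi\sim\mathcal N(0,I)$. Define

$$g(v)=\mathbb E\,m_{t+s}(v+\sqrt s\,\xi),\qquad \zeta=y_t+sm_t+W_{t+s}-W_t .$$

Given $y_t=y$, the vector $\zeta$ has law $\mathcal N(y+sm_t(y),sI)$. Moreover,

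$$y_{t+s}-\zeta=\int_t^{t+s}(m_u-m_t)\,\mathrm du,$$

which has $\kappa_0$-th moment norm $O(L\sqrt d\,s^{3/2})=O(Ld^{-0.55})$ by Lemma 6. The event

$$E_t=\{\|A_{t+s}\|\le L,\ |y_{t+s}-\zeta|\le d^{-1/2}\}$$

therefore fails with probability at most $2d^{-100}$. Let

$$G_t=\{y:\mathbb P(E_t^c\mid y_t=y)\le d^{-10}\}.$$

Markov's inequality gives $\mathbb P(y_t\notin G_t)\le2d^{-90}$.

Fix $y\in G_t$. On $E_t$, Lemma 5 gives $\|A_{t+s}(\zeta)\|\le8L$ and $|m_{t+s}(\zeta)-m_{t+s}|\le8Ld^{-1/2}$. Since $m_t(y)=\mathbb E[m_{t+s}\mid y_t=y]$,

$$|m_t(y)-g(y+sm_t(y))|\le8Ld^{-1/2}+2\sqrt d\,d^{-10}\le9Ld^{-1/2}. \tag{8}$$

The set $\{v:\|A_{t+s}(v)\|>8L\}$ has measure at most $d^{-10}$ under $\mathcal N(y+sm_t(y),sI)$. If the mean moves by at most $2\sqrt s$, the likelihood ratio has second moment at most $e^4$. By Cauchy–Schwarz, the set then has measure at most $e^2d^{-5}$.

Now $\nabla g(v)=\mathbb EA_{t+s}(v+\sqrt s\xi)$, and $\|A_{t+s}(\cdot)\|\le d$ everywhere. It follows that

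$$\|\nabla g(v)\|\le9L\qquad\text{whenever }|v-y-sm_t(y)|\le2\sqrt s .$$

For $y,y'$ as in the statement, the points $y+sm_t(y)$ and $y'+sm_t(y')$ are at distance at most $|y-y'|+3s\le2\sqrt s$. Applying (8) at both points gives

$$|m_t(y)-m_t(y')|\le18Ld^{-1/2}+9L(|y-y'|+3s)\le20L\big(|y-y'|+d^{-1/2}\big).\qquad∎$$

## Appendix D. Auxiliary Lemmas

**Lemma 5.** *Under [A1], $\|A_t(y)\|\le d$ and $\|K_t(y)\|_F\le8d^{3/2}$. If $|v|\le d^{-1/2}$, then*

$$\|A_t(y+v)\|\le8\|A_t(y)\|,\qquad |m_t(y+v)-m_t(y)|\le8\|A_t(y)\|\,|v| .$$

*For all $v$ and $t'$,*

$$\|K_{t'}(y+v)-K_t(y)\|_F\le Cd^{3/2}\big(\sqrt d\,|v|+d|t-t'|\big).$$

*Proof.* The first two bounds follow from $|x|\le\sqrt d$.

The log-density of $\mu_{t',y+v}$ with respect to $\mu_{t,y}$ has oscillation at most $\omega=2\sqrt d\,|v|+d|t-t'|/2$. Each measure is therefore at most $e^\omega$ times the other, and variances change by a factor of at most $e^\omega$. Since $e^2<8$, this proves the covariance bound. Integrating it along the segment from $y$ to $y+v$ proves the bound on the means.

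The two measures are also within $\omega$ in total variation. Their $j$-th moment tensors have Frobenius norm at most $d^{j/2}$ and differ by at most $2\omega d^{j/2}$. Expanding $K$ in these moments proves the last claim. ∎

**Lemma 6.** *Under [A1] and [A2], for $0\le t\le u\le2T$,*

$$\big(\mathbb E|m_u-m_t|^{\kappa_0}\big)^{1/\kappa_0}\le CL\sqrt{d(u-t)},\qquad \int_0^T\mathbb E\|K_r\|_F^2\,\mathrm dr\le\Lambda d .$$

*Proof.* For $1\le p\le\kappa_0$ and $r\le2T$, we have $\mathbb E\|A_r\|^p\le L^p+d^{p-\kappa_0}\le2L^p$.

By (1), the quadratic variation of $m$ over $[t,u]$ is at most $d\int_t^u\|A_r\|^2\,\mathrm dr$. The first claim follows from Jensen's inequality and the Burkholder–Davis–Gundy inequality in Hilbert space, whose constant does not depend on the dimension.

For the second claim, Itô's formula and (1) give

$$\int_0^T\mathbb E\|K_r\|_F^2\,\mathrm dr=\mathbb E\|A_T\|_F^2-\|A_0\|_F^2+2\int_0^T\mathbb E\operatorname{tr}A_r^3\,\mathrm dr\le2dL^2+4TdL^3.\qquad∎$$
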